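# Lower bounds for large-update interior point methods for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual interior point methods that move along the direction of a kernel function, with the barrier parameter kept between two fixed fractions of the average complementarity product. For any fixed $\nu>0$, all large $n$, $0\le\kappa\le n$ and $1\le L\le n^{\eta}$, where $\eta>0$ is small, we construct $P_*(\kappa)$ problems with an exactly centered starting point. With the classical logarithmic kernel, reducing the gap by the factor $\exp(L)$ takes at least $((1+4\kappa)n)^{1-\nu}L$ iterations, however the step sizes are chosen. For a class of kernels with quadratic growth and barrier term of order $t^{-p}$, it takes at least $((1+4\kappa)n)^{(p+2)/(2p+2)-\nu}L$ iterations, for all steps that cover at most a fixed fraction of the distance to the boundary. For $\kappa=0$ the examples are linear optimization problems. Thus the exponents of $n$ in the known large-update bounds cannot be lowered for these methods.

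## 1. Introduction

We consider the linear complementarity problem (LCP)
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0,\tag{1.1}$$
where $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$ matrix.

Small-update interior point methods (IPMs) solve (1.1) in $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$ iterations. Large-update methods are preferred in practice, but with the logarithmic kernel their bound is only $O((1+\kappa)n\log\frac n\varepsilon)$ ([7], [9]). Peng et al. [11] and Bai et al. [3] introduced other kernel functions to narrow this gap. The paper [1], which is our starting point, uses
$$\psi(t)=8t^2-11t+1+2t^{-p}-(5-2p)\log t,\qquad \tfrac7{15}\le p\le\tfrac52,\tag{1.2}$$
and obtains $O((1+2\kappa)n^{\gamma}\log\frac n\varepsilon)$ iterations, where
$$\gamma=\frac{p+2}{2p+2}.$$
For $p=5/2$ it reports a gain of $n^{5/14}$ over the logarithmic kernel. Such comparisons concern upper bounds only. They leave open whether the classical method is really slower, or whether a better analysis or step size would bring it down to $\sqrt n$.

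Several lower bounds are known. Todd and Ye [13] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza et al. [5] came close to $\sqrt n$ for path-following methods. Powell [12] showed that Karmarkar's primal algorithm can take a multiple of $n$ iterations. The exponential bounds of Allamigeon et al. [2] require exponentially large $\log\frac1\varepsilon$. None of these results separates large-update from small-update primal-dual methods. Recently Ma et al. [10] improved the dependence on $\kappa$, using short steps.

We show that the gap is real. With the logarithmic kernel, no choice of step sizes lowers the exponent $1$ of $(1+\kappa)n$. For (1.2) and similar kernels, no choice of step sizes that keeps a fixed relative distance from the boundary lowers the exponent $\gamma$ of $n$. The results hold for $\kappa\le n$ and for $\log\frac n\varepsilon$ up to a small power of $n$. For the generic large-update algorithm we recover the factor $\log\frac n\varepsilon$ when the threshold is $\tau=\Theta(n)$, under a very weak boundary condition in the logarithmic case. For smaller thresholds we bound the first outer iteration. In particular, the gain $n^{5/14}$ is a true worst-case gain, up to an arbitrarily small power of $n$.

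In our example almost all coordinates move together and drive a small group of other coordinates, called the ladder. A step of size $\alpha$ uses up an amount of order $\alpha^2(1+\kappa)n$ of the complementarity products in the ladder. For the logarithmic kernel, centering restores an amount of order only $\alpha$. The ladder repeatedly folds an interval, as in the construction of Ben-Tal and Nemirovski [4]. The main difficulty is that a step starting at the corner of a fold can restore much more. We control this by replacing each fold with many slightly shifted copies and by using a convex potential.

Section 2 describes the methods. Section 3 defines the kernels and the test problem. Section 4 proves the lower bounds.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

## 2. Preliminaries

**Definition 2.1.** ([7]) A matrix $M$ belongs to $P_*(\kappa)$ if, for every $x$,
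$$(1+4\kappa)\sum_{x_i(Mx)_i>0}x_i(Mx)_i+\sum_{x_i(Mx)_i<0}x_i(Mx)_i\ge0.$$

Let $(x,s)$ be strictly feasible and let $\mu>0$. For a kernel function $\psi$ put
$$w=xs,\qquad v=\sqrt{w/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad g(t)=\psi'(t)/t.$$
The search direction is the unique solution ([7]) of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r,\qquad r:=-\mu v\nabla\Psi(v)=-w\,g(v).\tag{2.1}$$
A step of size $\alpha>0$ leads to $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$, which must be positive. The step *has margin* $\beta\in(0,1)$ if $x^+\ge\beta x$ and $s^+\ge\beta s$.

The generic algorithm of [1], started from a point with $xs=e$ and $\mu=1$, is the following.

```
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (2.1), choose α, and take the step
```

It is a large-update method when $\theta$ is fixed and $\tau=O(n)$. We first treat a class of methods in which $\mu$ may change at every step.

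**Definition 2.2.** Fix $0<\sigma_1\le\sigma_2<1$. A *long-step sequence* is a sequence of steps along (2.1) such that, at each step,
$$\sigma_1\le n\mu/x^Ts\le\sigma_2.$$

The values of $\mu$ and $\alpha$ are otherwise arbitrary and may be chosen with full knowledge of the problem. No neighborhood or descent condition is imposed. For the logarithmic kernel, this class contains the long-step method of Kojima et al. [8] with a fixed centering parameter.

We use the variables
$$y=x+s,\qquad z=x-s,\qquad a=z/y,\qquad u=2r/y.$$
Positivity of $x$ and $s$ means $y>|z|$. We have $y^2=z^2+4w$ and $1-a^2=4w/y^2$. From (2.1),
$$\Delta y=a\Delta z+u,\qquad 4\Delta x\Delta s=\Delta y^2-\Delta z^2=-(1-a^2)\Delta z^2+2au\Delta z+u^2.\tag{2.2}$$
Moreover,
$$w^+=w+\alpha r+\alpha^2\Delta x\Delta s,\qquad sx^++xs^+=2w+\alpha r.\tag{2.3}$$

## 3. The kernel functions and the test problem

**Definition 3.1.** Let $p\ge0$. A function $\psi\in C^2(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ is a *kernel of order $p$* if

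(i) $-t^{p+1}\psi'(t)$ lies between two positive constants on $(0,\frac12]$;

(ii) $g$ is bounded and $g'>0$ on $[1,\infty)$.

The logarithmic kernel $\frac{t^2-1}2-\log t$ has order $0$, so that $\gamma=1$. The kernel $\frac{t^2-1}2+\frac{t^{-p}-1}p$ of [11] has order $p$. So does (1.2), for which
$$g(t)=16-11t^{-1}-2pt^{-p-2}-(5-2p)t^{-2}.$$

From now on $\psi$ is a fixed kernel of order $p$. We also fix $\sigma_1,\sigma_2$, numbers $L_0>0$ and $\nu>0$, and a margin $\beta$ if $p>0$. The letters $c,C$ denote positive constants depending only on these data.

**Lemma 3.2.** *Let $v_0=\mu^{-1/2}$ lie in a fixed compact subset of $(1,\infty)$. Put $g_0=g(v_0)$, $r(w)=-wg(v_0\sqrt w)$ and*
$$F(w)=\frac{w+\alpha r(w)}{1-\alpha g_0}.$$
*Then $c\le g_0\le C$, and for small $\alpha>0$:*

(i) *$-Cw\le r(w)\le Cw^{-p/2}$, and $r(w)\ge cw^{-p/2}$ if $w\le\mu/4$;*

(ii) *$F(1)=1$, and $0\le F'\le1-c\alpha$ in a fixed neighborhood of $1$;*

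(iii) *$F(w)\le(1-c\alpha)w+C\alpha(1+\max\{r(w),0\})$ for all $w>0$.*

*Proof:* The bounds on $g_0$ and part (i) follow from Definition 3.1. With $v=v_0\sqrt w$,
$$F'(w)=1-\alpha\,\frac{g(v)-g_0+vg'(v)/2}{1-\alpha g_0},$$
which gives (ii). For $w\ge2$ we have $g(v)\ge g_0+c$, so $F(w)\le(1-c\alpha)w$. For $w<2$, part (iii) is immediate. □

Let $0\le\kappa\le n$, $L_0\le L\le n^\eta$ and $\nu\le\eta$, where $\eta$ is chosen below. Put
$$K=\sqrt{1+4\kappa},\qquad R=K^2n,\qquad \ell=\log R,\qquad m=\lceil R^\nu\rceil,$$
$$S=\sqrt{R/m},\qquad H=S^{p/(p+1)},\qquad \delta=H/S^2=S^{-2\gamma}.$$
Let $B_j=(3/4)^{j-1}S^3$. Let $J$ be the first index with $B_J\le\frac12S^{-2}\exp(-L)$, and put $G=Jm$. Then $J=O(L+\ell)$.

The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in $\kappa$ and $L$, and $n$ is always large. The symbol $O^*(\cdot)$ hides a factor $CG^k$ with an absolute exponent $k$. For small $\eta$ we have
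$$G\le n^{4\eta},\qquad \delta\le n^{-1/3},\qquad H\le3n^{p/(p+1)}.$$
We fix $\eta=\eta(p)\in(0,\frac1{10})$ so small that each of the finitely many hidden factors below is $o(\delta^{-1/20})$, $o(n/H)$ and $o(\sqrt n)$. Every fixed power of $\ell$ is smaller than every fixed positive power of $m$.

The problem has three kinds of coordinates.

* The *ladder* has $G$ coordinates $(j,i)$, with level $1\le j\le J$ and $1\le i\le m$.
* The *bulk* has $N=2(G+1)n_0$ coordinates, where $n_0=\lfloor(n-G)/(2G+2)\rfloor$. They form groups $0,\dots,G$, each consisting of $n_0$ pairs of partners $i,i'$.
* The remaining $O(G)$ coordinates are *idle*. Their equations are $s_i=1$.

Let $y_B,z_B$ be the bulk parts of $y,z$, and let $f=e/\sqrt N$. For $0\le t\le G$, let $f_t$ be supported on group $t$, with entries $\pm(2n_0)^{-1/2}$ of opposite signs at partners. Let $\Pi$ be the orthogonal projection onto the complement of $f,f_0,\dots,f_G$. Define
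$$\xi=Kf^Ty_B,\qquad \chi_t=Kf_t^Ty_B,\qquad \chi=(\chi_1,\dots,\chi_G),\qquad A=\frac{\xi}{\sqrt{m(1+4Jm^2\delta)}}.$$
For the ladder define
$$Y_j=\frac1m\sum_iy_{ji},\qquad Z_1=A-B_1,\qquad Z_{j+1}=(1-\delta)(Y_j-B_j)-B_{j+1}.\tag{3.1}$$
The folding property that we need is
$$0\le Y_j\le4B_j\quad\Longrightarrow\quad|Z_{j+1}|\le3B_{j+1}.\tag{3.2}$$

Put $\hat y_{ji}=y_{ji}-B_j$. The formula $T(\hat y,\xi)_{ji}=Z_j+B_j+i\delta A$ defines a linear map $T:\mathbb R^{G+1}\to\mathbb R^G$. By convexity of the square,
$$\|T(\hat y,\xi)\|^2\le\|\hat y\|^2+mA^2\big((1+m\delta)^2+Jm^2\delta\big)\le\|\hat y\|^2+\xi^2.$$
Hence we can define
$$d=(I-TT^T)^{1/2}\chi,\qquad (\zeta_0,\dots,\zeta_G)=(I-T^TT)^{1/2}(\hat y,\xi)-T^T\chi.$$
The equations of the ladder and the bulk are
$$z_{ji}=Z_j+i\delta A+d_{ji},\tag{3.3}$$
$$z_B=\Pi y_B+K^{-1}\Big(\chi_0f+\sum_{t=0}^G\zeta_tf_t\Big).\tag{3.4}$$

**Lemma 3.3.** *After interchanging $x_i$ and $s_i$ for some indices, these equations have the form $s=Mx+q$ with $M\in P_*(\kappa)$. If $\kappa=0$, then $M$ is skew-symmetric. A strictly feasible point is determined by its vector $xs$.*

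*Proof:* The map $(\hat y,\xi,\chi)\mapsto(T(\hat y,\xi)+d,\zeta)$ is the Halmos dilation [6] of $T$, so it is orthogonal. The equations therefore read $z=Wy+\mathrm{const}$, where $W$ preserves the squared norm with weight $K^2$ on the bulk and weight $1$ elsewhere. The difference of two solutions thus satisfies
$$K^2\sum_{\rm bulk}\Delta x_i\Delta s_i+\sum_{\rm others}\Delta x_i\Delta s_i=0.\tag{3.5}$$

Interchanges replace $W$ by $\Sigma W$, where $\Sigma$ is a diagonal sign matrix. The average of $\det(I+\Sigma W)$ over all $\Sigma$ is $1$. For some $\Sigma$ we can therefore solve for $s$, obtaining $M=(I+\Sigma W)^{-1}(I-\Sigma W)$. Both assertions about $M$ follow from (3.5).

If two distinct positive points had the same products, all terms in (3.5) would be nonpositive and one would be negative. This is impossible. □

The interchanges do not affect the methods, so we keep the original labels.

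**Definition 3.4.** Let $\frac13\exp(-L)\le\omega\le1$. A positive vector $w$ is *$\omega$-regular* if its idle entries equal $\omega$ and
$$|w_i-\omega|\le\delta^{0.9}\omega,\qquad|w_i-w_{i'}|\le\delta^{1.25}\omega\quad\text{in the bulk},\tag{3.6}$$
$$w_{ji}\le m^5H\omega\quad\text{in the ladder}.\tag{3.7}$$

For such a vector, $e^Tw=(1+o(1))n\omega$.

When studying a single point or step we *normalize* to $\omega=1$. This means dividing $x,s,B_j$ by $\sqrt\omega$ and $\mu$ by $\omega$, which preserves (3.1)–(3.4). After normalization, level $j$ is *early* if $B_j>S^2$, *late* if $B_j<S^{-2}$, and *active* otherwise. Level $1$ is early, level $J$ is late, and there are $O(\ell)$ active levels.

**Lemma 3.5.** *For every $\omega$-regular $w$ there is a strictly feasible point with $xs=w$. After normalization it satisfies*
$$|z_i|\le\delta^{0.45},\qquad y_i=2+O(\delta^{0.9})\quad\text{in the bulk},$$
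$$A=(2+o(1))S,\qquad\|d\|=o(\delta S),\qquad|Z_j+B_j|\le3S.$$

*Proof:* Take any $z_B$ in the compact convex set
$$\mathcal Z=\{z_B:\ |z_i|\le\delta^{0.45},\ |z_i+z_{i'}|\le\delta^{0.85}\text{ for all }i\},$$
and put $y_i=\sqrt{z_i^2+4w_i}$. By (3.6), $y_i=2+O(\delta^{0.9})$ and $y_i-y_{i'}=O(\delta^{1.25})$. Hence $A=(2+o(1))S$, and $|\chi_0|$, $\|\chi\|$ and $\|d\|$ are $O^*(\delta^{1.25}S)=o(\delta S)$.

Compute the ladder level by level from (3.1), (3.3) and $y=\sqrt{z^2+4w}$. By (3.7),
$$\big|y_{ji}-|Z_j|\big|\le b:=3m^3\sqrt\delta\,S.$$
It follows that $|Z_{j+1}+B_{j+1}|\le|Y_j-B_j|\le|Z_j+B_j|+b$. All these quantities are therefore at most $A+Jb\le3S$.

By (3.2), $|Z_j|\le3B_j$ up to and including the first level with $B_j<b$. From that level on, $|Z_{j+1}|\le|Z_j|+3b$. Thus $|Y_J-B_J|=O^*(b)$.

In the next expression the squared means of levels $1,\dots,J-1$ cancel up to $O^*(\delta S^2)$, and so do the terms $mA^2$:
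$$\|\hat y\|^2+\xi^2-\|T(\hat y,\xi)\|^2=\sum_{j,i}(y_{ji}-Y_j)^2+m(Y_J-B_J)^2+O^*(\delta S^2)=O^*(\delta S^2).$$
Consequently $\|\zeta\|=O^*(\sqrt\delta\,S)$.

The terms containing $\zeta$ contribute $O^*(\sqrt\delta)$ to each entry of the right side of (3.4), with opposite signs at partners. The other terms contribute $O(\delta^{0.9})$. So the right side of (3.4) defines a continuous map of $\mathcal Z$ into itself. A Brouwer fixed point gives the required point. □

Taking $w=e$ and $\omega=1$ gives the starting point $(x^0,s^0)$. It lies on the central path.

## 4. Complexity result

For a long-step sequence from $(x^0,s^0)$, define
$$\omega_0=1,\qquad\omega_{k+1}=\omega_k\big(1-\alpha_k\,g(\sqrt{\omega_k/\mu_k})\big).$$
By (2.3), the idle products equal $\omega_k$. We call an iterate *regular* if $w$ is $\omega$-regular and all ladder coordinates satisfy
$$y_{ji}\ge c_*\delta S\sqrt\omega\quad(p=0),\qquad w_{ji}\ge c_*\delta^2S^2\omega\quad(p>0).\tag{4.1}$$
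The constant $c_*\in(0,1)$ is fixed in Lemma 4.4. The starting point is regular, since $\delta S\le1$.

In Lemmas 4.1–4.5 we consider one step from a regular iterate, normalized to $\omega=1$. Lemma 3.2 applies, by Definition 2.2.

**Lemma 4.1.** *In the ladder, $r_{ji}\le CH$ and $|u_{ji}|\le CS$. Moreover,*
$$\sum_i|u_{ji}|\le C\ell S\quad\text{for each }j,\qquad\sum_{j,i}|u_{ji}|\le C\ell^2S.$$
*On early levels, $u_{ji}=O^*(\sqrt\delta\,S)$.*

*Proof:* By (4.1) and Lemma 3.2(i), $r\le CH$ and $y\ge c\delta S$. Positive values of $u$ are thus at most $CH/y\le CS$. Negative values have size at most $Cw/y\le C\sqrt w=O^*(\sqrt\delta\,S)$, and their total is $o(S)$.

By (3.3), consecutive values $z_{ji}$ on one level increase by at least $\delta S$. So the $t$-th smallest $|z_{ji}|$ is at least $(t-1)\delta S/2$. This gives
$$\sum_i1/y_{ji}\le C\ell/(\delta S),$$
which proves the bound for each level. The active levels therefore contribute at most $C\ell^2S$.

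On early levels $z_{ji}\le-S^2/2$, so positive values of $u$ are at most $C\delta$.

On late levels, (3.1) and $Y_j\ge\frac1m\sum_iz_{ji}$ give
$$Z_{j+1}\ge(1-\delta)Z_j+m\delta S/2.$$
The first late level has $Z_j\ge-3S^{-2}$. Hence, $t\ge1$ levels later, every $y_{ji}$ is at least $ctm\delta S$, and the positive values of $u$ sum to at most $CS/t$. The late levels thus contribute at most $C\ell S$. □

Write $D_j=\Delta Z_j$ for the derivative of $Z_j$ along the search direction.

**Lemma 4.2.** (i) *In the bulk, $\Delta y_i=-g_0+o(1)$ and*
$$\Delta x_i\Delta s_i=O^*(1),\qquad\Delta x_i\Delta s_i-\Delta x_{i'}\Delta s_{i'}=O^*(\delta^{0.45}).$$

(ii) *In the ladder, $\Delta z_{ji}=D_j+O^*(\delta^{0.45}S)$ and $|\Delta z_{ji}|\le2g_0S$. At the first active level, $|D_j|=(g_0+o(1))S$.*

*Proof:* Let $X=1+\|\Delta z_B\|_\infty$. By (2.2) and Lemma 3.5, $\Delta y_i=-g_0+O(\delta^{0.45}X)$ in the bulk. Hence
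$$D_1=\Delta A=-(g_0+o(1))S+O(\delta^{0.45}XS),$$
and $|\Delta\chi_0|$, $\|\Delta\chi\|$ and $\|\Delta d\|$ are $O^*(\delta^{0.45}XS)$. In the ladder,
$$\Delta z_{ji}=D_j+i\delta\Delta A+\Delta d_{ji},\qquad D_{j+1}=\frac{1-\delta}m\sum_i(a_{ji}\Delta z_{ji}+u_{ji}).\tag{4.2}$$
Since $|a|<1$ and $\frac1m\sum_{j,i}|u_{ji}|=o(S)$, we obtain
$$|\Delta z_{ji}|\le(g_0+o(1))S+O^*(\delta^{0.45}XS).$$
It follows that $\|\Delta\zeta\|=O^*((1+\delta^{0.45}X)S)$. Then (3.4) gives $X=O^*(1+\delta^{0.45}X)$, so $X=O^*(1)$.

Equation (3.4) also gives $\Delta z_i+\Delta z_{i'}=O^*(\delta^{0.45})$. Part (i) now follows from $4\Delta x\Delta s=\Delta y^2-\Delta z^2$. The first two assertions of (ii) follow from the estimates above.

On early levels $a_{ji}=-1+O^*(\delta)$, so $D_{j+1}=-D_j+O^*(\delta^{0.45}S)$. This proves the last assertion. □

Put $h=\alpha S$. We call the step *large* if $\alpha\ge m^2\delta$ and *small* otherwise. For ladder coordinates define
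$$P_{ji}=\alpha^2(1-a_{ji}^2)\Delta z_{ji}^2$$
if the step is large, and $P_{ji}=0$ if it is small. The next lemma shows that a large step must use up products in the ladder.

**Lemma 4.3.** *Every step has $\alpha=O^*(\sqrt\delta)$. A large step satisfies*
$$\sum_{j\ \rm active}\sum_iw_{ji}^{\nu}P_{ji}\ge\ell^3h^{2+2\nu}.\tag{4.3}$$

*Proof:* The first assertion is clear for small steps, so let the step be large. Positivity of $y^+$ in the bulk gives $\alpha\le C$. We also have
$$h\ge1/S,\qquad|z_{ji}-Z_j|\le3h/m,\qquad\alpha H\le h^2/m^2.$$

We claim that some active level has $|D_j|\ge g_0S/2$ and one of the following properties:

(a) some index $i$ has $|a_{ji}|\le\frac12$ and $y_{ji}\ge m^{1/4}h$;

(b) at least $\sqrt m$ indices have $1-|a_{ji}|\ge\ell^{-2}$ and $|u_{ji}|\le\ell^{-4}S$.

Suppose not. We show by induction over the active levels that
$$|Z_j|\le3B_j,\qquad|Z_j+\alpha D_j|\le3B_j,\qquad|D_j|\ge g_0S/2,\tag{4.4}$$
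and that $|D_j|$ decreases by at most $O(S/\ell^2)$ per level. At the first active level, (4.4) follows from Lemmas 3.5 and 4.2.

Assume (4.4) at level $j$. Then $h\le CB_j$. Call $i$ *good* if $1-|a_{ji}|<\ell^{-2}$ and $|u_{ji}|\le\ell^{-4}S$. By Lemma 4.1 and the failure of (b), all but $2\sqrt m$ indices are good. Good indices have $y\le(1+2\ell^{-2})|z|$. Since (a) fails, the others have $y\le2|z|+m^{1/4}h$. Therefore
$$Y_j\le|Z_j|+o(B_j).$$

If $|Z_j|>3h/m$, all $z_{ji}$ have the sign of $Z_j$. Good indices then have
$$\Delta y_{ji}=\operatorname{sgn}(Z_j)D_j+O(S/\ell^2).$$
If $|Z_j|\le3h/m$, good indices have $y=O(h/m)$. Positivity after the step gives $y+\alpha\Delta y>|z+\alpha\Delta z|$, while (2.2) gives $\Delta y\le|\Delta z|+|u|$. So good indices have
$$\Delta y_{ji}=|D_j|+O(S/\ell^2).$$
The other indices have $|\Delta y|\le CS$ and change the mean by $O(S/\sqrt m)$. In both cases,
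$$|\Delta Y_j|=|D_j|+O(S/\ell^2),\qquad Y_j+\alpha\Delta Y_j\le|Z_j+\alpha D_j|+o(B_j).$$

Applying (3.2) before and after the step gives the first two inequalities of (4.4) at level $j+1$. The third follows because the total decrease over $O(\ell)$ levels is $o(S)$. At the last active level, (4.4) gives $h\le CS^{-2}$, which contradicts $h\ge1/S$. This proves the claim.

In case (a), the coordinate has $w\ge\frac3{16}\sqrt m\,h^2$ and $P\ge ch^2$. It contributes at least $cm^{\nu/2}h^{2+2\nu}$ to (4.3).

In case (b), (2.2) gives $\alpha^2\Delta x\Delta s\le-ch^2/\ell^2$ for each of the indices. Since $w^+>0$ and $\alpha r\le Ch^2/m^2$, (2.3) forces $w\ge ch^2/\ell^2$. Also $P\ge ch^2/\ell^2$. Together these indices contribute at least $c\sqrt m\,\ell^{-4}h^{2+2\nu}$.

This proves (4.3). In both cases (3.7) gives $h^2\le C\ell^2m^5H$, that is, $\alpha=O^*(\sqrt\delta)$. □

In particular, $\omega^+=1-\alpha g_0=1-o(1)$.

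**Lemma 4.4.** (i) *If the step has margin $\beta'\in(0,1)$, every ladder coordinate satisfies*
$$w^+\ge\min\{w,\,c\beta'^2\delta^2S^2\}.$$

(ii) *If $p=0$, every step gives $y^+\ge\min\{y,c\delta S\}$ in the ladder.*

*The constants do not depend on $\beta'$ or $c_*$. Hence a small enough $c_*$ makes (4.1) invariant, for steps of margin $\beta$ if $p>0$ and for all steps if $p=0$.*

*Proof:* For (i), we always have $w^+\ge\beta'^2w$. So we may assume $w^+<w\le\mu/4$. Then $r\ge cw^{-p/2}$, and (2.3) gives
$$r<-\alpha\Delta x\Delta s\le\alpha\Delta z^2/4\le\alpha g_0^2S^2.$$
By the second identity in (2.3),
$$w^+\ge\beta'\max\{sx^+,xs^+\}\ge\beta'\alpha r/2\ge c\beta'w^{-p}S^{-2}.$$
Finally, $\max\{w,w^{-p}S^{-2}\}\ge S^{-2/(p+1)}=\delta^2S^2$.

For (ii), note that $\delta S=1/S$. Lemma 3.2(i) and $\alpha=o(1)$ give $yy^+\ge2w+\alpha r\ge c\alpha$. Also $\Delta y\ge-3g_0S$. Thus
$$y^+\ge\max\{c\alpha/y,\ y-3g_0\alpha S\}\ge\min\{y/2,\ c/S\}.$$
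If $y\le c'/S$ with $c'$ small, then $u\ge c/y\ge2g_0S$, so $y^+\ge y$. These two estimates prove (ii). Invariance follows because $\omega^+\le\omega$. □

**Lemma 4.5.** *There is a constant $c_0>0$ such that $\rho^+=w^+/\omega^+$ satisfies*
$$(\rho^+)^{1+\nu}\le(1-c_0\alpha)w^{1+\nu}+C\alpha m^3H+Ch^{2+2\nu}\frac{|u|}S-cw^\nu P\tag{4.5}$$
*in the ladder, and*
$$\begin{aligned}|\rho_i^+-1|&\le(1-c_0\alpha)|w_i-1|+O^*(\alpha^2),\\|\rho_i^+-\rho_{i'}^+|&\le(1-c_0\alpha)|w_i-w_{i'}|+O^*(\delta^{0.45}\alpha^2)\end{aligned}\tag{4.6}$$
*in the bulk.*

*Proof:* We have $\rho^+=F(w)+\alpha^2\Delta x\Delta s/\omega^+$. So (4.6) follows from Lemmas 3.2(ii) and 4.2(i).

For a ladder coordinate we estimate the quadratic term by (2.2), in three cases.

1. If the step is small, then $\alpha^2\Delta x\Delta s\le Ch^2\le C\alpha m^2H$.
2. If the step is large and $w<h^2$, then $4\alpha^2\Delta x\Delta s\le-P+Ch^2|u|/S$.
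3. If the step is large and $w\ge h^2$, we use $u^2/(1-a^2)=r^2/w$ to get
$$4\alpha^2\Delta x\Delta s\le-P/2+3\alpha^2r^2/w.$$
For $r>0$ the last term is at most $C\delta H\le C\alpha H$. For $r\le0$ it is at most $C\alpha^2w=o(\alpha)w$.

Let $Q=Ch^2|u|/S$ in case 2 and $Q=0$ otherwise. By Lemma 3.2(iii),
$$\rho^+\le\bar\rho-P/8,\qquad\bar\rho:=(1-c_0\alpha)w+Q+C\alpha m^2H.$$
Since $\bar\rho\ge w/2$,
$$(\rho^+)^{1+\nu}\le\bar\rho^{\,\nu}(\bar\rho-P/8)\le\bar\rho^{\,1+\nu}-cw^\nu P.$$
If $Q\ne0$, then $w+Q\le Ch^2$. Also $\bar\rho=O^*(H)\le R$, so $\bar\rho^{\,\nu}\le m$. Applying the mean value theorem to the two increments in $\bar\rho$ gives
$$\bar\rho^{\,1+\nu}\le(1-c_0\alpha)w^{1+\nu}+Ch^{2\nu}Q+C\alpha m^3H.$$
This proves (4.5). □

We now follow the whole sequence. Put $h_k=\alpha_kS$ and
$$E_0=0,\qquad E_{k+1}=(1-c_0\alpha_k)E_k+h_k^{2+2\nu}.\tag{4.7}$$
A large step has $h^{-2\nu}\le S^{2\nu}\le m$. Hence every step satisfies
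$$\alpha^2\le\alpha m^2\delta+mS^{-2}h^{2+2\nu}.\tag{4.8}$$

**Lemma 4.6.** *Consider a long-step sequence from $(x^0,s^0)$, with margin $\beta$ if $p>0$. Up to and including the first iterate with $x^Ts\le n\exp(-L)$, all iterates are regular and $E_k\le m^4H$.*

*Proof:* Suppose the assertion holds through iterate $k$, whose gap exceeds $n\exp(-L)$. Then $\omega_{k+1}\ge\frac13\exp(-L)$, and Lemma 4.4 preserves (4.1).

For $t\le k$ put $\pi_t=\prod_{t<t'\le k}(1-c_0\alpha_{t'})$. Then
$$\sum_t\pi_t\alpha_t\le1/c_0,\qquad E_{k+1}=\sum_t\pi_th_t^{2+2\nu}.$$
Let $\Lambda_j^t$ be the normalized value of $\sum_iw_{ji}^\nu P_{ji}$ at step $t$. Iterating (4.5) and using Lemma 4.1, we obtain for every level $j$
$$\sum_i\big(w_{ji}^{k+1}/\omega_{k+1}\big)^{1+\nu}+c\sum_t\pi_t\Lambda_j^t\le Cm^4H+C\ell E_{k+1}.\tag{4.9}$$

We split $E_{k+1}$ into three parts.

* The steps with $\pi_t<\frac12$ contribute $\pi_{t_0}E_{t_0+1}\le\frac12m^4H$, where $t_0<k$ is the last of them.
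* A small step has $h^{2+2\nu}\le\alpha m^3H$. So the small steps contribute at most $Cm^3H$.
* For the large steps with $\pi_t\ge\frac12$ we have $\sum_{t<t'\le k}\alpha_{t'}\le C$. Thus $\omega_t$ is within a constant factor of $\omega_k$, and only $O(\ell)$ levels are active in any of these steps. Summing (4.9) over those levels and using (4.3), we bound their contribution by $C\ell^{-2}(m^4H+\ell E_{k+1})$.

Altogether,
$$E_{k+1}\le(\tfrac12+o(1))m^4H+o(1)E_{k+1},$$
so $E_{k+1}\le m^4H$. Now (4.9) gives (3.7).

By (4.8), $\sum_t\pi_t\alpha_t^2=O^*(\delta)$. Iterating (4.6) bounds the two relative deviations in the bulk by $O^*(\delta)$ and $O^*(\delta^{1.45})$. This gives (3.6). □

**Theorem 4.7.** *Let $\psi$ be a kernel of order $p\ge0$. Fix $0<\sigma_1\le\sigma_2<1$, $L_0>0$ and $0<\nu\le\eta(p)$. If $p>0$, also fix $\beta\in(0,1)$.*

*For all sufficiently large $n$, all $0\le\kappa\le n$ and all $L_0\le L\le n^\eta$, there is a $P_*(\kappa)$ LCP of dimension $n$, with a strictly feasible point satisfying $x^0s^0=e$, for which the following holds. Every long-step sequence from this point, with margin $\beta$ if $p>0$, needs at least*
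$$\big((1+4\kappa)n\big)^{\frac{p+2}{2p+2}-7\nu}\,L$$
*steps to reach $x^Ts\le n\exp(-L)$. For $\kappa=0$ the matrix is skew-symmetric.*

*Proof:* Let iterate $k$ be the first to reach this gap, and put $\mathcal A=\sum_{t<k}\alpha_t$. By Lemma 4.6, $\omega_k\le(1+o(1))\exp(-L)$. Since all step sizes are $o(1)$, the definition of $\omega_k$ gives $\mathcal A\ge cL$.

Summing (4.7) gives
$$\sum_{t<k}h_t^{2+2\nu}\le m^4H(1+c_0\mathcal A).$$
By (4.8), $\sum_{t<k}\alpha_t^2\le Cm^5\delta\mathcal A$. The Cauchy–Schwarz inequality now yields
$$k\ge\frac{\mathcal A^2}{\sum_{t<k}\alpha_t^2}\ge\frac{cL}{m^5\delta}\ge\frac{cLR^\gamma}{m^6}\ge LR^{\gamma-7\nu}.\qquad\square$$

**Corollary 4.8.** *Fix $\theta\in(0,1)$, and let $\psi,\nu,\beta,n,\kappa$ be as in Theorem 4.7. Consider the generic algorithm with arbitrary step sizes, of margin $\beta$ if $p>0$.*

(i) *Let $\tau\le n\psi((1-\theta)^{-1/4})$. On some $P_*(\kappa)$ LCP, the first outer iteration takes at least $R^{\gamma-7\nu}$ steps.*

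(ii) *Let $\tau_1n\le\tau\le\tau_2n$ for fixed $\tau_1,\tau_2>0$, and let $C\le\log\frac n\varepsilon\le n^\eta$. If $p=0$, assume that the steps have margin $\exp(-\sqrt n)$. On some $P_*(\kappa)$ LCP, the algorithm takes at least $\frac12R^{\gamma-7\nu}\log\frac n\varepsilon$ steps.*

*Proof:* Write $v_0=\sqrt{\omega/\mu}$. In both parts we check Definition 2.2 inductively, so that Lemma 4.6 applies to each new iterate.

For (i), take $L=-\frac14\log(1-\theta)$. While the gap exceeds $n\exp(-L)$, the ratio $n\mu/x^Ts$ lies between $(1-\theta)/2$ and $(1-\theta)^{3/4}$. Also $v_0\ge(1-\theta)^{-3/8}-o(1)$, so the bulk alone gives $\Psi>\tau$. The inner loop therefore continues, and Theorem 4.7 applies.

For (ii), take $L=\frac12\log\frac n\varepsilon$. Suppose $1\le v_0\le C$. If $p>0$, the ladder contributes $O^*(H)$ to $\Psi$, by (3.7) and (4.1). If $p=0$, it contributes $O^*(\sqrt n)$, by (3.7) and Lemma 4.4(i). Hence
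$$\Psi=n\psi(v_0)+o(n).$$
Define $\bar v>1$ by $n\psi(\bar v)=\tau$. Initially $v_0=1$. An update occurs only when $v_0\le\bar v+o(1)$. A step occurs only when $v_0\ge\bar v-o(1)$, and it lowers $v_0$ by $o(1)$. So $1\le v_0\le C$ persists, and every step starts with
$$\bar v-o(1)\le v_0\le\bar v/\sqrt{1-\theta}+o(1).$$
This verifies Definition 2.2. Finally, $n\mu\ge c\,x^Ts>\varepsilon$ as long as the gap exceeds $n\exp(-L)$, so Theorem 4.7 applies. □

**Remark 4.9.** For $\kappa=0$, consider the linear optimization problem
$$\min\{q^Tx:\ Mx-s=-q,\ x\ge0,\ s\ge0\}.$$
Since $M$ is skew-symmetric, a feasible vector $(x,s)$ has the feasible dual slack $(s,x)$. At such a pair, the primal and dual directions are $(\Delta x,\Delta s)$ and $(\Delta s,\Delta x)$. So the lower bounds hold for linear optimization with $2n$ variables and a common primal and dual step size.

**Remark 4.10.** Exact line search with the logarithmic kernel satisfies the hypothesis of Corollary 4.8(ii). Indeed, stationarity of $\Psi$ along the line and $e^Tr<0$ give
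$$\sum_i\Big(\frac{x_i}{x_i^+}+\frac{s_i}{s_i^+}\Big)\le2n+\frac{2x^Ts}\mu=O(n).$$
The step therefore has margin $c/n$.

The default step of [1] has a fixed margin. In the notation of that paper, its Lemmas 4.4 and 4.5, with the standard bounds $v_{\min}\ge\rho(\delta)$ and $\|d_x\|,\|d_s\|\le2\delta\sqrt{1+2\kappa}$, give margin $\rho(2\delta)/\rho(\delta)$. This is bounded below because $\rho(t)=\Theta((1+t)^{-1/(p+1)})$.

**Remark 4.11.** Theorem 4.11 of [1] gives $O((1+2\kappa)n^\gamma\log\frac n\varepsilon)$ large-update iterations for (1.2) with the default step. Since $\nu$ is arbitrary, the exponent $\gamma$ is exact for that algorithm, and no step rule with a fixed margin improves it. For fixed $\kappa$, the worst-case exponents of $n$ are thus $1$ for the logarithmic kernel and $9/14$ for (1.2) with $p=5/2$.

Two questions remain for $p>0$. Our bound does not cover exact line search without a boundary safeguard. It also has exponent $\gamma$ in $\kappa$, whereas the upper bound is linear in $\kappa$.

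## References

[1] The source paper, on primal-dual interior point algorithms for $P_*(\kappa)$ linear complementarity problems based on the kernel functions (1.2).

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. 2 (2018).

[3] Y. Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. 15 (2004).

[4] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001).

[5] A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. 113 (2008).

[6] P. R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math. 2 (1950).

[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

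[8] M. Kojima, S. Mizuno and A. Yoshise, *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming, Springer, 1989.

[9] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim. 20 (2010).

[10] H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815 (2026).

[11] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[12] M. J. D. Powell, *On the number of iterations of Karmarkar's algorithm for linear programming*, Math. Program. 62 (1993).

[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. 62 (1996).
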